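# Probabilistic Minmax Regret with Arbitrarily Many Power Moments: Subset Selection to Any Precision in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of $K$ out of $N$ items that minimizes the worst-case conditional value-at-risk of regret, given information on the marginal distributions of the weights. Natarajan, Shi and Toh solved this problem in polynomial time when (a) ranges and means, or (b) ranges, means and mean absolute deviations are known. They left open the case (c) of known ranges, means and standard deviations. We show that for bounded ranges and *any number* of power moments, a solution within $\varepsilon$ of the optimum can be found in time polynomial in the input length and $\log(1/\varepsilon)$. The result extends from subset selection to any fixed number of totally unimodular equality constraints. For subset selection in case (c), an exactly optimal solution is found with polynomially many unit-cost arithmetic operations. Finding one in polynomial bit time, with rational variances as input, would put the square-root sum problem in P. Finally, if the power moments are replaced by arbitrarily many piecewise linear moment functions, high-precision subset selection is NP-hard.

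## 1 Minmax Regret with Moment Information

Consider a set of decisions $\mathcal X\subseteq\{0,1\}^N$ and an uncertain vector of weights $\tilde c$. Once the weights are revealed to be $c$, the decision $x\in\mathcal X$ incurs the regret

$$R(x,c)=\max_{y\in\mathcal X}c^Ty-c^Tx. \tag{1.1}$$

In the model of Natarajan, Shi and Toh [18], the law of each $\tilde c_i$ belongs to a given set $\mathbb P_i$, and the dependence among the weights is arbitrary. Write $\mathbb P$ for the resulting set of joint laws. For a level $\alpha\in(0,1)$, the problem is

$$\min_{x\in\mathcal X}W(x),\qquad W(x)=\sup_{P\in\mathbb P}\mathrm{CVaR}^P_\alpha\big(R(x,\tilde c)\big). \tag{1.2}$$

When only ranges are known, (1.2) is the interval minmax regret problem. This is NP-hard for shortest paths in acyclic networks (Zieliński [23]). For subset selection, where $\mathcal X=\{x\in\{0,1\}^N:\sum_ix_i=K\}$, polynomial algorithms were given by Averbakh [2] and Conde [7].

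Theorem 4 of [18] extends the polynomial result for subset selection to two kinds of probabilistic information:

(a) range and mean;

(b) range, mean and mean absolute deviation.

The conclusion of that paper asks for the complexity of a third:

(c) range, mean and standard deviation.

For (c) and for higher moments, [18] offers mixed integer conic programs. We know of no later polynomial algorithm for these cases.

The algorithms in [2, 7, 18] fix the multiplier of the cardinality constraint and then rank the items. In cases (a) and (b) the worst-case marginals are discrete, and the multiplier can be restricted to their atoms. A known variance destroys this property. With few moments, one can instead enumerate the points at which the ranking changes, much as Liu and Jiang [16] do for sums of truncated convex functions. With many moments even this is problematic. Each ranking function then involves a sum of many algebraic functions, and the direct bound on the number of crossings is exponential. Our main step is to replace the ranking functions, up to an exponentially small error, by semialgebraic functions with descriptions of polynomial size.

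The paper is organized around the following results.

1. In Section 2, we write $W(x)$ as the minimum of a sum of univariate convex functions. This restates a formula of [18] under the hypotheses needed here.

2. In Section 3, we approximate these functions in polynomial time when the number of power moments is part of the input.

3. In Section 4, we prove the main result, Theorem 1. It solves (1.2) to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, for any fixed number of totally unimodular constraints. It allows any number of power moments, or a bounded number of continuous piecewise polynomial moment functions. It contains Theorem 4 of [18] and covers case (c).

4. In Section 5, we treat exact optimality for subset selection in case (c). Polynomially many arithmetic operations suffice (Theorem 2). We do not obtain an exact algorithm in polynomial bit time, and Theorem 3 shows that one would settle the square-root sum problem.

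5. In Section 6, we show that Theorem 1 fails for an unbounded number of piecewise linear moment functions, unless P = NP (Theorem 4).

## 2 Worst-case Conditional Value-at-risk of Regret

Put $\tau=1-\alpha$. For a bounded random variable $Y$,

$$\mathrm{CVaR}_\alpha(Y)=\min_v\Big(v+\tfrac1\tau\mathbb E(Y-v)^+\Big). \tag{2.1}$$

This is the average of the quantile function of $Y$ over $[\alpha,1]$ (Rockafellar and Uryasev [19]). It is monotone and subadditive in $Y$, and it is at least $\mathbb E[Y\mid G]$ for every event $G$ of probability $\tau$.

Throughout,

$$\mathcal X=\{x\in\{0,1\}^N:Ax=b\}\ne\emptyset, \tag{2.2}$$

where $b$ is integral and $A$ is totally unimodular, with $r\ge1$ linearly independent rows and columns $a_1,\dots,a_N$. Hence $\operatorname{conv}\mathcal X=\{y\in[0,1]^N:Ay=b\}$. Subset selection is the case of a single row of ones.

### 2.1 Marginal Information

Each $\mathbb P_i$ is a nonempty convex set of laws on an interval $[l_i,u_i]$. Let $M\ge1$ be the least integer bounding all $|l_i|$ and $|u_i|$. Fix a constant $k_0\ge2$. Our algorithm accepts any mixture of the following types of item.

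**(T1)** The range and the moments $\mathbb E\tilde c_i,\dots,\mathbb E\tilde c_i^{\,k_i}$ are given. The number $k_i\ge0$ is part of the input.

**(T2)** The range and the expectations of at most $k_0$ continuous piecewise polynomial functions of $\tilde c_i$ are given.

**(T3)** The law of $\tilde c_i$ is given by a piecewise polynomial distribution function. This includes finite discrete laws.

Cases (a), (b) and (c) are all of type (T2). All data, including $\alpha$, are rational, and polynomials are given by full lists of coefficients. The input length is $L$. The moments need not be interior to the set of feasible moments.

### 2.2 A Separable Formula

Define

$$U_i(t)=\sup_{P_i\in\mathbb P_i}\mathrm{CVaR}_\alpha\big((\tilde c_i-t)^+\big),\qquad D_i(t)=\sup_{P_i\in\mathbb P_i}\mathrm{CVaR}_\alpha\big((t-\tilde c_i)^+\big).$$

Both functions are convex and 1-Lipschitz. The function $D_i(-t)$ is the function $U$ of the reflected weight $-\tilde c_i$, and reflection preserves each of the three types.

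Let $\pi_i(d)=\sup_{P_i\in\mathbb P_i}\mathbb E(\tilde c_i-d)^+$. By (2.1) and Sion's minimax theorem [20],

$$U_i(t)=\min_{d\ge t}\Big(d-t+\tfrac1\tau\pi_i(d)\Big). \tag{2.3}$$

If $M'\ge M$ and $t\le M'$, the minimum may be restricted to $d\le M'$. For $x\in\mathcal X$ and $\lambda\in\mathbb R^r$, set

$$F_x(\lambda)=\sum_{i:x_i=0}U_i(a_i^T\lambda)+\sum_{i:x_i=1}D_i(a_i^T\lambda). \tag{2.4}$$

The next statement is essentially Proposition 1 of [18] combined with linear programming duality. Its coupling argument goes back to Meilijson and Nadas [17]. We give a proof because we need a bound on $\lambda$ and assume only that the sets $\mathbb P_i$ are convex.

**Proposition 1.** *Let $\Lambda=[-rM,rM]^r$. For every $x\in\mathcal X$,*

$$W(x)=\min_{\lambda\in\mathbb R^r}F_x(\lambda)=\min_{\lambda\in\Lambda}F_x(\lambda).$$

*Proof.* **Step 1: $W(x)\le F_x(\lambda)$ for all $\lambda$.** Since $A(y-x)=0$ for $y\in\mathcal X$,

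$$R(x,c)=\max_{y\in\mathcal X}(c-A^T\lambda)^T(y-x)\le\sum_{i:x_i=0}(c_i-a_i^T\lambda)^++\sum_{i:x_i=1}(a_i^T\lambda-c_i)^+.$$

Now apply monotonicity and subadditivity of CVaR.

**Step 2: $W(x)\ge\min_\Lambda F_x$.** Fix marginals $P=(P_1,\dots,P_N)$ with quantile functions $Q_i$. Let $F^P_x$ be the function (2.4) for the singletons $\{P_i\}$. For $y\in[0,1]$ define

$$\psi_i(y)=\frac1\tau\int_{1-\tau y}^1Q_i\quad\text{if }x_i=0,\qquad \psi_i(y)=-\frac1\tau\int_0^{\tau(1-y)}Q_i\quad\text{if }x_i=1.$$

Each $\psi_i$ is concave with slopes in $[-M,M]$. The $i$-th term of $F^P_x(\lambda)$ equals

$$\max_{0\le y\le1}\big(\psi_i(y)-a_i^T\lambda\,(y-x_i)\big). \tag{2.5}$$

Let $y^*$ maximize $\Psi(y)=\sum_i\psi_i(y_i)$ over $\operatorname{conv}\mathcal X$. There is a supergradient $g\in[-M,M]^N$ of $\Psi$ at $y^*$ such that $y^*$ maximizes $g^Ty$ over $\operatorname{conv}\mathcal X$. The dual of this linear program minimizes $b^T\lambda+\sum_i(g_i-a_i^T\lambda)^+$. It has an optimal solution satisfying $a_i^T\lambda=g_i$ for $r$ independent columns. By total unimodularity, this $\lambda$ lies in $\Lambda$.

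By complementary slackness, $y_i^*$ maximizes $(g_i-a_i^T\lambda)y$ over $[0,1]$, so it also attains the maximum in (2.5). Summing over $i$ gives $F_x^P(\lambda)=\Psi(y^*)$.

Take a random $Y\in\mathcal X$ with mean $y^*$ and an independent event $G$ of probability $\tau$. The event $G\cap\{Y_i\ne x_i\}$ has probability $p_i=\tau|y_i^*-x_i|$. Using extra randomness, choose uniform variables $V_i$ on $[0,1]$ so that this event is $\{V_i>1-p_i\}$ if $x_i=0$, and $\{V_i<p_i\}$ if $x_i=1$. Then $\tilde c_i=Q_i(V_i)$ has law $P_i$, and

$$W(x)\ge\mathbb E[\tilde c^T(Y-x)\mid G]=\Psi(y^*)\ge\min_\Lambda F^P_x.$$

The quantity $F_x^P(\lambda)$ is convex and continuous in $\lambda$. By (2.1), it is concave and weakly upper semicontinuous in $P$. Sion's theorem gives $\sup_P\min_\Lambda F_x^P=\min_\Lambda F_x$. □

## 3 Computation of the Univariate Functions

### 3.1 Explicit Functions

We use the following results of real algebraic geometry (Collins [6]; Basu, Pollack and Roy [4, Chapters 10, 11 and 14]).

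**Fact 1.** *Fix the total number of variables. The following tasks take polynomial time in the bit model.*

*(i) Converting a first-order formula over the reals, with rational polynomials, into an equivalent quantifier-free formula.*

*(ii) Computing a cylindrical decomposition adapted to a finite list of polynomials, with a defining formula for each cell.*

*(iii) Decomposing a subset of the line, given by such a formula, into points and intervals. The endpoints are algebraic numbers of polynomial degree and bit size. They can be compared exactly, and approximated in time polynomial also in the number of bits required.*

By the usual root bounds, two distinct endpoints differ by at least $2^{-\mathrm{poly}}$. Here and below, poly denotes a polynomial in the size of the input at hand.

Call a function of one variable *explicit* if its graph is given by a quantifier-free formula. By Fact 1, a bounded number of operations such as subtraction, composition and partial minimization can be carried out on explicit functions in polynomial time. This does not apply to a sum of many explicit functions. Piecewise polynomials, however, can be summed in polynomial time by merging their breakpoints, which is why the next lemma is useful. It is an algorithmic form of the analytic approximation of semialgebraic curves described by Yomdin [22].

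**Lemma 1.** *Let $f$ be a bounded explicit function on a bounded set $S\subset\mathbb R$, and let $\eta\in(0,1)$. In time polynomial in the size of $f$ and $\log(1/\eta)$, one can compute a piecewise polynomial $\hat f$, with rational coefficients and algebraic breakpoints, such that $|\hat f-f|\le\eta$ on $S$.*

*Proof.* **Step 1: Remove the singular points.** The graph of $f$ has empty interior. So at each of its points, some nonzero polynomial in its formula vanishes. Let $H(s,z)\in\mathbb Z[s,z]$ be the square-free part of the product of $z$ and these polynomials. Then $H(s,f(s))=0$ on $S$. Let $h(s)$ be the leading coefficient of $H$ in $z$, and put

$$\Delta(s)=h(s)\operatorname{Res}_z(H,\partial_zH).$$

This is a nonzero polynomial.

Cut the line at the boundary points of $S$, the discontinuities of $f$, and the real parts of the complex roots of $\Delta$. These finite sets are defined by formulas in a bounded number of variables, so Fact 1 computes them. At a cut point in $S$, approximate $f$ by a constant. It remains to treat an open interval $(s_-,s_+)\subseteq S$ between consecutive cuts.

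**Step 2: Treat the ends of the interval.** A bounded semialgebraic function has one-sided limits, so $f$ is uniformly continuous on $(s_-,s_+)$. Consider the set of $\delta>0$ such that

$$s,s'\in(s_-,s_+),\ |s-s'|\le\delta\quad\Longrightarrow\quad|f(s)-f(s')|\le\eta/2.$$

It is a nonempty interval defined by a formula in a bounded number of variables. Fact 1 therefore yields a rational $\delta\ge2^{-\mathrm{poly}}$ in this set, with $\delta<(s_+-s_-)/4$.

Choose rationals $s'_-\in[s_-+\delta/2,\,s_-+\delta]$ and $s'_+\in[s_+-\delta,\,s_+-\delta/2]$. On $(s_-,s'_-)$ and $(s'_+,s_+)$, constants approximate $f$ within $\eta$.

**Step 3: Interpolate in the middle.** Bisect $[s'_-,s'_+]$ repeatedly until every piece $[s_0-\rho,s_0+\rho]$ has its center at distance at least $10\rho$ from both $s_-$ and $s_+$. A bounded number of pieces is split at each depth, and no piece with $\rho\le\delta/20$ is split. Thus there are polynomially many pieces, each with $\rho\ge\delta/40$.

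The complex disc $|s-s_0|<10\rho$ contains no root of $\Delta$. On this disc the roots of $H(s,\cdot)$ form distinct holomorphic functions. By continuity, $f$ agrees with one of them along the real diameter. On the disc $|s-s_0|\le5\rho$ we have $|h(s)|\ge(5\rho)^{\deg h}$. Cauchy's root bound then gives a computable bound $B=2^{\mathrm{poly}}$ on this branch.

Interpolate $f$ at $n+1$ equally spaced points of the piece. By Cauchy's estimate for derivatives, the error is at most

$$\frac{\max|f^{(n+1)}|}{(n+1)!}(2\rho)^{n+1}\le B\Big(\frac{2\rho}{4\rho}\Big)^{n+1}.$$

This is at most $\eta/2$ for $n=\lceil\log_2(B/\eta)\rceil$. The Lagrange basis polynomials are bounded by $n^n$ on the piece. So it suffices to compute the values at the nodes within $\eta/(2(n+1)n^n)$, which takes polynomial time. □

### 3.2 Arbitrarily Many Power Moments

Consider an item of type (T1) with range $[l,u]$, $l<u$, and moments $m_1,\dots,m_k$, $k\ge1$. Put $m_0=1$. For a polynomial $\phi(c)=\sum_{j\le k}\phi_jc^j$, write $\langle\phi\rangle=\sum_j\phi_jm_j$. This is the expectation of $\phi$ under every feasible law.

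A worst-case law may have about $k/2$ atoms. We show that it nevertheless lies in one of $O(k)$ families with a single real parameter. These families are the canonical representations of the Chebyshev–Markov moment problem, and the zero-counting argument below is classical in that theory (Karlin and Studden [15]). Closed forms for $\pi$ with up to four moments appear in [8, 13, 14].

**Lemma 2.** *For every $d$, the supremum defining $\pi(d)$ is attained by a law with $n$ atoms in $(l,u)$ and $e$ atoms in $\{l,u\}$, where $2n+e\le k+2$.*

*Proof.* A maximizer exists by weak compactness. If $d\notin(l,u)$, all feasible laws give the same value, so we may assume that $l<d<u$.

Suppose that $m=(m_1,\dots,m_k)$ lies on the boundary of the convex set of feasible moment vectors. A supporting hyperplane gives a nonzero polynomial $q\ge0$ on $[l,u]$, of degree at most $k$, with $\langle q\rangle=0$. Every feasible law is supported on the zeros of $q$. Interior zeros are at least double, so $2n+e\le k$.

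Suppose that $m$ is interior. The optimal value is a concave function of the moment vector, and so has a supergradient at $m$. Applying the supergradient inequality to point masses gives a polynomial $q$ of degree at most $k$ with

$$q(c)\ge(c-d)^+\ \text{ on }[l,u],\qquad\langle q\rangle=\pi(d).$$

A maximizer is supported on the points of equality. The point $d$ is not one of them, since $q$ is differentiable. At every interior point of equality the two functions are tangent. If $q$ is affine, such a tangency would force $q=0$ or $q=c-d$, which is impossible. In that case $n=0$.

Otherwise $q''$ is nonzero and has degree at most $k-2$. Count interior atoms twice and endpoint atoms once. Let $z_-$ and $z_+$ be the counts to the left and to the right of $d$. With multiplicity, $q$ has at least $z_-$ zeros in $[l,d)$, and $q-(c-d)$ has at least $z_+$ zeros in $(d,u]$. By Rolle's theorem, $q''$ has at least $(z_--2)+(z_+-2)$ zeros. Hence $2n+e=z_-+z_+\le k+2$. □

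Fix $n\ge0$ and $\mathcal E\subseteq\{l,u\}$, with $e=|\mathcal E|$, $n+e\ge1$ and $2n+e\le k+2$. Put $\omega(c)=\prod_{\xi\in\mathcal E}(c-\xi)$. Discard the pair $(n,\mathcal E)$ if $n\ge2$ and the matrix

$$\Gamma=\big(\langle\omega c^{i+j}\rangle\big)_{0\le i,j\le n-2}$$

is singular.

For a retained pair with $n\ge1$ and each real $s$, there is a unique polynomial $g_s(c)=c^n+sc^{n-1}+\cdots$ satisfying

$$\langle\omega g_sc^j\rangle=0,\qquad0\le j\le n-2. \tag{3.1}$$

These equations involve moments of order at most $2n+e-2\le k$. The coefficients of $g_s$ are affine functions of $s$ with rational coefficients, found by Gaussian elimination. For $n=0$, take $g_s=1$ and allow only $s=0$.

Let $G_s=\omega g_s$. At a simple root $\xi$ of $G_s$, define

$$w(s,\xi)=\frac1{G_s'(\xi)}\Big\langle\frac{G_s(c)-G_s(\xi)}{c-\xi}\Big\rangle. \tag{3.2}$$

The polynomial in brackets has degree $n+e-1\le k$ in $c$. Let $S(n,\mathcal E)$ be the set of $s$ for which:

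1. $g_s$ has $n$ distinct roots in $(l,u)$;
2. $\langle G_sc^j\rangle=0$ for $0\le j\le k-n-e$;
3. $w(s,\xi)\ge0$ at every root $\xi$ of $G_s$.

For such $s$, let $\xi_1(s)<\dots<\xi_{n+e}(s)$ be the roots of $G_s$, and put $w_\nu(s)=w(s,\xi_\nu(s))$.

**Lemma 3.** *For every $d$,*

$$\pi(d)=\max_{(n,\mathcal E)}\ \max_{s\in S(n,\mathcal E)}\ \max_{1\le j\le n+e+1}\ \sum_{\nu=j}^{n+e}\big(w_\nu(s)\xi_\nu(s)-d\,w_\nu(s)\big), \tag{3.3}$$

*where $(n,\mathcal E)$ ranges over the retained pairs with $S(n,\mathcal E)\neq\emptyset$. The sets $S(n,\mathcal E)$ are bounded. The functions $w_\nu$ and $w_\nu\xi_\nu$ are bounded, and explicit descriptions of them can be computed in polynomial time.*

*Proof.* Let $s\in S(n,\mathcal E)$, and divide a polynomial $\phi$ of degree at most $k$ by $G_s$. By condition 2, $\langle\phi\rangle$ equals the bracket of the remainder. Lagrange interpolation of the remainder gives $\langle\phi\rangle=\sum_\nu w_\nu\phi(\xi_\nu)$. With condition 3, this shows that the atoms $\xi_\nu$ and masses $w_\nu$ form a feasible law. The innermost maximum in (3.3) is $\mathbb E(\tilde c-d)^+$ under this law. So the right side is at most $\pi(d)$.

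Conversely, take a law from Lemma 2, with $n$ interior atoms and with endpoint atoms $\mathcal E$. The polynomial $\omega$ has constant sign on $(l,u)$ and vanishes on $\mathcal E$. A nonzero $\phi$ of degree at most $n-2$ cannot vanish at all interior atoms, so $\langle\omega\phi^2\rangle\ne0$. Hence $\Gamma$ is nonsingular.

The monic polynomial whose roots are the interior atoms satisfies (3.1), and therefore equals some $g_s$. Since $G_s$ vanishes on the support, condition 2 holds and (3.2) returns the masses of the law. Thus $s\in S(n,\mathcal E)$, which proves (3.3).

For boundedness, note that $|s|\le nM$, $|\xi_\nu|\le M$ and $0\le w_\nu\le1$. A cylindrical decomposition of the $(s,c)$-plane adapted to $g_s(c)$, $c-l$ and $c-u$ identifies condition 1 and the ordered roots. The remaining descriptions follow from Fact 1(i). □

**Proposition 2.** *Given an item of type (T1), (T2) or (T3), an integer $M'\ge M$ and $\eta\in(0,1)$, one can compute explicit functions $\hat U,\hat D$ with*

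$$|\hat U-U|\le\eta,\qquad|\hat D-D|\le\eta\qquad\text{on }[-M',M']$$

*in time polynomial in $L$, $\log M'$ and $\log(1/\eta)$. For types (T2) and (T3), one can take $\hat U=U$ and $\hat D=D$.*

*Proof.* It suffices to find an explicit $\hat\pi$ within $\tau\eta$ of $\pi$ on $[-M',M']$. We then define $\hat U(t)$ as the infimum of $d-t+\hat\pi(d)/\tau$ over $t\le d\le M'$, and apply (2.3) and Fact 1. The function $\hat D$ is obtained by reflection.

For type (T3), $\pi$ is the integral of a piecewise polynomial tail function. For type (T2), Carathéodory's theorem shows that laws with at most $k_0+2$ atoms suffice in the definition of $\pi(d)$. Its graph then has a first-order description in a bounded number of variables, and Fact 1 applies. Items of type (T1) with $k=0$ or $l=u$ fall under these cases.

For the other items of type (T1), apply Lemma 1 to each $w_\nu$ and each $w_\nu\xi_\nu$, with error $\tau\eta/((k+2)(1+M'))$. Substitute the approximations in (3.3) and replace maxima by suprema. The resulting function $\hat\pi$ is within $\tau\eta$ of $\pi$ on $[-M',M']$.

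After merging breakpoints, each sum in (3.3) has the form $q(s)-d\,p(s)$ on each of polynomially many intervals or points, where $p$ and $q$ are polynomials of polynomial size. All these pieces can use the same quantified variable $s$. Hence $\hat\pi$ has a description of polynomial size in a bounded number of variables, and Fact 1 makes it explicit. □

## 4 Polynomial Solvability for a Fixed Number of Constraints

Given approximations $\hat U_i,\hat D_i$, rank the items at a point $t$ in increasing order of

$$\hat h_i(t)=\hat D_i(t)-\hat U_i(t),$$

breaking ties by index. For each distinct column $a$ of $A$, let $I_a=\{i:a_i=a\}$. There are at most $3^r$ such classes.

**Algorithm 1: Minimization of $W$ to accuracy $\varepsilon$.**

1. Compute $\hat U_i,\hat D_i$ by Proposition 2, with $M'=r^2M$ and $\eta=\varepsilon/(4N)$.
2. For all $i,j$, decompose $\{t\in[-M',M']:\hat h_i(t)\le\hat h_j(t)\}$ into points and intervals. Sort all the endpoints, together with $\pm M'$. Record the ranking at each endpoint and on each open interval between consecutive endpoints.
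3. List all $x\in\mathcal X$ whose support meets each class $I_a$ in an initial segment of $I_a$ under some recorded ranking. Different classes may use different rankings.
4. Compute $W(x)$ within $\varepsilon/4$ for each listed $x$. Return one with the smallest computed value.

For subset selection, line 3 simply takes the first $K$ items of each ranking.

**Theorem 1.** *Fix $r$ and $k_0$. Let $\mathcal X$ have the form (2.2), and let each item be of type (T1), (T2) or (T3). Given a rational $\varepsilon\in(0,1)$, Algorithm 1 returns $x\in\mathcal X$ with*

$$W(x)\le\min_{x'\in\mathcal X}W(x')+\varepsilon.$$

*Its running time in the bit model is polynomial in $L$ and $\log(1/\varepsilon)$. In particular, the degree of the polynomial does not depend on the number of power moments.*

*Proof.* **Step 1: The list contains a nearly optimal decision.** Let $x^*$ be optimal. By Proposition 1, choose $\lambda^*\in\Lambda$ with $W(x^*)=F_{x^*}(\lambda^*)$. Every $a^T\lambda^*$ lies in $[-M',M']$, so the ranking at this point has been recorded.

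In each class $I_a$, replace the items selected by $x^*$ with the same number of items that come first in the ranking at $a^T\lambda^*$. Call the result $\hat x$. Then $A\hat x=Ax^*=b$, so $\hat x$ is listed.

Let $\hat F$ be (2.4) with the approximate functions. We have

$$\hat F_x(\lambda^*)=\sum_i\hat U_i(a_i^T\lambda^*)+\sum_ix_i\hat h_i(a_i^T\lambda^*),$$

so $\hat F_{\hat x}(\lambda^*)\le\hat F_{x^*}(\lambda^*)$. Consequently,

$$W(\hat x)\le F_{\hat x}(\lambda^*)\le W(x^*)+2N\eta=W(x^*)+\varepsilon/2. \tag{4.1}$$

Line 4 loses at most another $\varepsilon/2$.

**Step 2: The running time is polynomial.** Lines 1 and 2 take polynomial time by Proposition 2 and Fact 1. If $J$ rankings are recorded, line 3 examines at most $(J(N+1))^{3^r}$ vectors.

In line 4, $F_x$ is a convex Lipschitz function on $\mathbb R^r$. By Proposition 2, it can be evaluated at any rational point in time polynomial in the input length, the size of the point and the number of bits required. The ellipsoid method approximates the minimum of such a function over a box in time polynomial in the size of the data and $\log(1/\varepsilon)$ (Grötschel, Lovász and Schrijver [12, Theorem 4.3.13]). By Proposition 1, the minimum over $\Lambda$ is $W(x)$. □

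In cases (a) and (b), and for finite discrete marginals, each $\pi_i$ is piecewise linear with rational data (see [5, 18]). Then $W(x)$ is the value of a linear program of polynomial size, and distinct values differ by at least $2^{-\mathrm{poly}(L)}$. A sufficiently small $\varepsilon=2^{-\mathrm{poly}(L)}$ gives an exact optimum. Thus Theorem 1 contains Theorem 4 of [18] and extends it to every fixed $r$.

The restriction on $r$ cannot be removed unless P = NP, since (2.2) includes the interval shortest path problem of [23].

## 5 Exact Solution when Range, Mean and Variance are Known

In this section we consider subset selection in case (c). Each item has a rational range $[l,u]$, mean $\mu$ and variance $v$. Rational standard deviations are a special case.

If $v=0$, then $\pi(d)=(\mu-d)^+$. Otherwise, put $z=d-\mu$, $\delta_-=\mu-l$ and $\delta_+=u-\mu$. The classical stop-loss bound [8, 14] is

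$$\pi(d)=\begin{cases}-z,&z\le-\delta_-,\\[2pt] \dfrac{\delta_-(v-\delta_-z)}{\delta_-^2+v},&-\delta_-\le z\le\frac12(v/\delta_--\delta_-),\\[8pt] \frac12\big(\sqrt{v+z^2}-z\big),&\frac12(v/\delta_--\delta_-)\le z\le\frac12(\delta_+-v/\delta_+),\\[4pt] \dfrac{v(\delta_+-z)}{\delta_+^2+v},&\frac12(\delta_+-v/\delta_+)\le z\le\delta_+,\\[8pt] 0,&z\ge\delta_+.\end{cases} \tag{5.1}$$

### 5.1 An Exact Algorithm

We combine Algorithm 1 with Newton's method and a separation bound. Tiwari [21] and Allender et al. [1] used these two tools to compare sums of square roots. Recall that PosSLP is the problem of deciding whether an integer given by a straight-line program is positive [1].

**Theorem 2.** *For subset selection in case (c), a list of $O(N^2)$ subsets containing an optimal one can be computed in polynomial bit time. An exactly optimal subset can then be found with $\mathrm{poly}(L)$ operations $+,-,\times,\div$ and comparisons on rational numbers of unrestricted length. In particular, the problem is solvable exactly in polynomial time with an oracle for PosSLP.*

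*Proof.* **Step 1: List the candidates.** Run lines 1–3 of Algorithm 1 with the exact functions $U_i,D_i$. Then (4.1) holds with $\eta=0$, so the list contains an optimum.

Quantifiers can be eliminated once and for all, with $l,u,\mu,v,\tau$ as additional free variables. Thus the graphs of $U_i$ and $D_i$ are described by a bounded number of polynomials of bounded degree. Each pair of items contributes $O(1)$ endpoints, and the list has $O(N^2)$ members.

**Step 2: Separate the objective values.** For two subsets $x,x'$, the number $W(x)-W(x')$ is the unique solution of a formula with one existential and one universal block of $O(N)$ variables. The existential variables are the two minimizers and the values of the summands in (2.4). The universal variables express minimality. The polynomials have bounded degree and bit size $\mathrm{poly}(L)$.

With two blocks of $O(N)$ variables and one free variable, quantifier elimination produces integer polynomials of bit size $\mathrm{poly}(L)\,2^{O(N^2)}$ [4, Theorem 14.16]. We use only this bound and do not perform the elimination. The number $W(x)-W(x')$ is a root of one of the nonzero output polynomials. By Cauchy's bound, there is a fixed polynomial $p=p(L)$ such that

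$$W(x)\ne W(x')\quad\Longrightarrow\quad|W(x)-W(x')|\ge2^{-2^p}. \tag{5.2}$$

It therefore suffices to evaluate each listed $W(x)$ within one third of this gap.

**Step 3: Evaluate to doubly exponential precision.** Let $d^*$ minimize $d+\pi(d)/\tau$. By (2.3),

$$U(t)=(d^*-t)^++\pi(\max\{t,d^*\})/\tau.$$

By (5.1), we can take $d^*$ to be a rational breakpoint of $\pi$ or the point $\mu+(\alpha-\tau)\sqrt{v/(4\alpha\tau)}$. In both cases $d^*$ and $\pi(d^*)$ lie in a field of degree at most two over $\mathbb Q$. The same holds after reflection.

We can therefore divide $[-M,M]$, in polynomial time, into $O(N)$ closed intervals $J$ with endpoints of degree at most two. On each of them, $F_x$ agrees with a function

$$\varphi(t)=\beta+\gamma t+\frac1{2\tau}\sum_{i\in I}\sqrt{v_i+(t-\mu_i)^2}.$$

Here $\gamma$ is rational, $\beta$ is a sum of at most $N$ numbers of degree at most two, and $v_i>0$ for $i\in I$.

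Heron's iteration $y\mapsto(y+a/y)/2$ approximates $\sqrt a$ within $2^{-2^j}$ in $\mathrm{poly}(L)+O(j)$ operations, for $2^{-\mathrm{poly}(L)}\le a\le2^{\mathrm{poly}(L)}$. If $I$ is empty, we use it to evaluate $\varphi$ at the endpoints of $J$.

Suppose that $I$ is nonempty. On $[-M-1,M+1]$ we have $\varphi''\ge2^{-\mathrm{poly}(L)}$, and the first three derivatives of $\varphi$ are bounded by $2^{\mathrm{poly}(L)}$. Let $C\ge1$, with $C=2^{\mathrm{poly}(L)}$, bound $\max|\varphi'''|/(2\min\varphi'')$ on this interval. Let $t^*$ minimize $\varphi$ on $J$. By strong convexity, bisection on $\varphi'$ with polynomially many bits finds a rational $t_0$ with $|t_0-t^*|\le1/(4C)$.

Write $\Pi_J$ for projection onto $J$. Compute $t_{j+1}$ within $\zeta\le1/(8C)$ of

$$\Pi_J\big(t_j-\varphi'(t_j)/\varphi''(t_j)\big).$$

Optimality gives $t^*=\Pi_J(t^*-\varphi'(t^*)/\varphi''(t_j))$. Since projection is nonexpansive, Taylor's theorem yields

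$$|t_{j+1}-t^*|\le C|t_j-t^*|^2+\zeta.$$

By induction, $2C|t_j-t^*|\le\max\{2^{-2^j},4C\zeta\}$, and the iterates stay in $[-M-1,M+1]$.

Take $\zeta=2^{-2^{p'}}$ for a sufficiently large polynomial $p'$, and perform $p'$ steps. Each step needs $O(N)$ approximate square roots, including those in the endpoints of $J$, and so costs $\mathrm{poly}(L)$ operations. Evaluating $\varphi$ at the last iterate, and minimizing over the intervals $J$, gives $W(x)$ to the accuracy required in Step 2.

Finally, numerators and denominators can be stored as straight-line programs. Each comparison then takes a bounded number of PosSLP queries. □

### 5.2 The Square-root Sum Barrier

The square-root sum problem asks whether $\sum_{j=1}^m\sqrt{n_j}>T$, for positive integers $n_j,T$ written in binary. Its special case $n_j=p_j^2+q_j^2$, with integers $p_j,q_j$ given, compares the length of a planar polygonal path with an integer. No polynomial algorithm in the bit model is known for either problem (see Garey, Graham and Johnson [10], and Elder [9] for a recent account).

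**Theorem 3.** *Fix a rational $\alpha\in(1/2,1)$. The square-root sum problem reduces in polynomial time to finding an exactly optimal subset in case (c) with rational variances. This holds even for $K=1$ and with all moment vectors interior. If the standard deviations are required to be rational, the planar special case reduces in the same way.*

*Proof.* The equality $\sum_j\sqrt{n_j}=T$ forces every $n_j$ to be a square, since otherwise some algebraic conjugate of the sum would be smaller than the sum. We may therefore exclude equality.

Choose rationals $z_j$ with

$$(1-\tau/m)\sqrt{n_j}\le z_j<\sqrt{n_j}.$$

Since $\tau<1/2$, we have $z_j>1/2$. Put $H=3\max_jn_j$. Give item $j$ the mean $-z_j$, the variance $n_j-z_j^2$, and the range $[-z_j-H,-z_j+H]$.

The point $d=0$ lies inside the middle piece of (5.1). Therefore

$$\pi_j(0)=\tfrac12(\sqrt{n_j}-z_j),\qquad\pi_j'(0)\ge-\frac{\tau}{2m}.$$

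By convexity and (2.3), $U_j(t)=\pi_j(t)/\tau$ for $t\ge0$. The function $B=\sum_jU_j$ is nonincreasing and satisfies

$$B(0)=\frac1{2\tau}\sum_j(\sqrt{n_j}-z_j)\in(0,H),\qquad B(t)\ge B(0)-t\ \ (t\ge0),\qquad B(H)=0.$$

Put $\theta=(T-\sum_jz_j)/(2\tau)$. The question is whether $B(0)>\theta$, so we may assume that $0<\theta<H$.

Add an item I with range $[\theta-H-\frac12,H]$ and an item II with range $[-\frac12,0]$. Each has its mean at the midpoint of its range. Its standard deviation is $\varrho$ times the half-length of the range, where $\varrho\in(0,1)$ is a fixed rational with $\varrho^2/(1+\varrho^2)\ge\tau$. For either endpoint, some feasible two-point law places mass $\varrho^2/(1+\varrho^2)$ there. Hence these two items have $U(t)=(u-t)^+$ and $D(t)=(t-l)^+$. Every item has $0<v<\delta_-\delta_+$, so all moment vectors are interior.

With $K=1$, Proposition 1 gives

$$W(\mathrm I)=\min_t\Big((t-\theta+H+\tfrac12)^++(-t)^++B(t)\Big)=H+\tfrac12+B(0)-\theta,$$

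$$W(\mathrm{II})=\min_t\Big((t+\tfrac12)^++(H-t)^++B(t)\Big)=H+\tfrac12.$$

The minima are attained at $t=0$ and $t=H$, respectively. For any other item $j$, we have $D_j(t)\ge t+z_j$ and $U_{\mathrm I}(t)\ge H-t$. So $W(j)\ge H+z_j>W(\mathrm{II})$. The optimal item is thus II if $\sum_j\sqrt{n_j}>T$, and I otherwise.

If $n_j=p_j^2+q_j^2$, rotate $(p_j,q_j)$ by a rational point of the unit circle to a vector $(z_j,\sigma_j)$, with $\sigma_j>0$ and $z_j$ in the required interval. The rational parametrization of the circle provides such a rotation in polynomial time. The standard deviations $\sigma_j$ are then rational. □

## 6 NP-hardness for General Moment Functions

Subset selection has only one multiplier, so one might expect Theorem 1 to hold whenever the functions $\pi_i$ can be evaluated efficiently. We show that this is false unless P = NP. The instances below belong to the general marginal moment model of [18]. Their means are not prescribed.

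Call $f$ an *LP-function* if it is given as

$$f(t)=\max_{z\in Q}\big(\beta(z)t+\beta_0(z)\big),$$

where $Q$ is a nonempty polytope described by rational linear constraints, and $\beta,\beta_0$ are rational affine functions. The maximum of two LP-functions is an LP-function of polynomial size, by the extended formulation for the convex hull of two polytopes (Balas [3]).

**Lemma 4.** *Let $\alpha=1/2$, and let $f,f'$ be two LP-functions. There is a computable threshold $2^{-\mathrm{poly}}$ such that, for every smaller rational $\kappa>0$, one can construct in polynomial time an item with range $[-26,26]$, specified by expectations of continuous piecewise linear functions, for which*

$$U(t)=\tfrac{25}2-\tfrac t2+2\kappa f(t),\qquad D(t)=\tfrac{25}2+\tfrac t2+2\kappa f'(t)\qquad(|t|\le2).$$

*Proof.* After a translation and the addition of slack variables, the polytope $Q$ of $f$ is defined by linear equations and $z\ge0$. For $z\in Q$, define a law $P_z$ as follows. Place the masses $\kappa z_\nu$ at distinct fixed rational points of $(24,26)$. Determine the masses at $24$ and $26$ from

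$$P_z(\tilde c\ge24)=\tfrac14-\kappa\beta(z),\qquad\mathbb E[\tilde c\,;\ \tilde c\ge24]=\tfrac{25}4+\kappa\beta_0(z).$$

Place the remaining mass at $-3$.

For $\kappa=0$, the masses at $24$, $26$ and $-3$ are $\frac18$, $\frac18$ and $\frac34$. The coordinates of $Q$ are bounded by $2^{\mathrm{poly}}$, so these three masses stay positive for small $\kappa$. The laws $P_z$ are then exactly the laws on this finite support that satisfy a system of linear equations. For $|d|\le2$ and small $\kappa$,

$$\max_{z\in Q}\mathbb E(\tilde c-d)^+=\frac{25-d}4+\kappa f(d)>5,\qquad\mathbb E(d-\tilde c)^+\le5.$$

Build a second family in the same way from $t\mapsto f'(-t)$, and reflect it through the origin. The two families have disjoint supports. Make the equations of each family homogeneous by multiplying their constant terms by the total mass on that family's support. The laws on the union of the supports that satisfy both homogeneous systems form the convex hull of the two families. Let this convex hull be the marginal set of the item.

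Each homogeneous equation has the form $\mathbb E\phi(\tilde c)=0$, where $\phi$ is interpolated linearly between support points. One more equation, stating that the expected distance to the support is zero, enforces the support.

It follows that $\pi(d)=(25-d)/4+\kappa f(d)$ on $[-2,2]$. For small $\kappa$, its slopes there are at least $-1/2$. By convexity, $d+2\pi(d)$ is nondecreasing on $[-2,\infty)$. Now (2.3) gives $U=2\pi$ on $[-2,2]$. The formula for $D$ follows by reflection. □

The reduction uses Klee–Minty cubes whose vertices project onto a parabola. That such cubes have exponentially large planar shadows is known; see Gärtner et al. [11].

**Theorem 4.** *Consider subset selection with $\alpha=1/2$, $K=N/2$ and ranges $[-26,26]$. Let each marginal be specified by expectations of continuous piecewise linear functions, whose number is part of the input. Finding a subset within $\varepsilon$ of the optimum is NP-hard when $\varepsilon$ is given in binary.*

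*Proof.* We reduce from Partition: given positive integers $n_1,\dots,n_m$, decide whether $n^T\sigma=0$ for some $\sigma\in\{-1,1\}^m$. Put $\theta=1/(4\sum_jn_j)\le1/4$, and let

$$T_s(t)=2st-s^2=t^2-(t-s)^2.$$

**Step 1: Construct the LP-functions.** For $j\le m$, let

$$Q_j=\{z\in\mathbb R^j:|z_i|\le1+\theta z_{i+1},\ i=1,\dots,j\},\qquad z_{j+1}:=0.$$

On $Q_j$ we have $|z_i|\le4/3$, so the two constraints with index $i$ are never both tight. The vertices are therefore given by $z_i=\sigma_i(1+\theta z_{i+1})$, for $\sigma\in\{-1,1\}^j$. The first coordinate of a vertex is

$$s_j(\sigma)=\sum_{i=1}^j\theta^{i-1}\sigma_1\cdots\sigma_i.$$

At every vertex,

$$z_1^2=\sum_{i=1}^j\theta^{2i-2}(1+2\theta z_{i+1}),$$

and the right side is affine in $z$. Hence the following are LP-functions of polynomial size:

$$f_{j,\pm1}(t)=\max\{T_{z_1}(t):z\text{ a vertex of }Q_j,\ z_j=\pm1\},$$

$$g(t)=\max\{T_{z_1}(t)+\theta^{2m+1}|n^Tz|:z\text{ a vertex of }Q_m\}.$$

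**Step 2: Minimize a weighted sum.** Fix $\sigma\in\{-1,1\}^m$, with vertex $z(\sigma)$ of $Q_m$. Write $s_j=s_j(\sigma_1,\dots,\sigma_j)$ and $s_0=0$. Define

$$\Phi_\sigma=\sum_{j=1}^m2^{-j}f_{j,-\sigma_j}+2^{-m}g.$$

If $\sigma'\in\{-1,1\}^j$ first differs from $\sigma$ at index $i\le j$, summing geometric series gives

$$\tfrac43\theta^{i-1}\le|s_m-s_j(\sigma')|\le\tfrac83\theta^{i-1}. \tag{6.1}$$

Since $\frac83\theta<\frac43$, among the $\sigma'$ with $\sigma_j'=-\sigma_j$, the point $s_j(\sigma')$ is closest to $s_m$ when $\sigma'$ differs from $\sigma$ only at index $j$. That point is $2s_{j-1}-s_j$. So $T_{2s_{j-1}-s_j}$ is a supporting line of $f_{j,-\sigma_j}$ at $t=s_m$.

On $Q_m$ we have $\theta^{2m+1}|n^Tz|\le\theta^{2m}/3$. By (6.1), every vertex other than $z(\sigma)$ loses more than $\theta^{2m}$ in the term $T_{z_1}(s_m)$. So $T_{s_m}+\theta^{2m+1}|n^Tz(\sigma)|$ is a supporting line of $g$ at $s_m$.

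Now use the identity

$$T_{2s_{j-1}-s_j}=2T_{s_{j-1}}-T_{s_j}-2\theta^{2j-2}.$$

The weighted sum of the supporting lines telescopes, and $T_{s_0}=0$. Thus $\Phi_\sigma$ has a horizontal supporting line at $s_m\in(-2,2)$, and

$$\min_t\Phi_\sigma(t)=-\sum_{j=1}^m2^{1-j}\theta^{2j-2}+2^{-m}\theta^{2m+1}|n^Tz(\sigma)|. \tag{6.2}$$

**Step 3: Construct the instance.** Take $N=2m$ and $K=m$. Apply Lemma 4, with a common $\kappa$, to the following pairs $(f,f')$:

- $(2^{-j}f_{j,+1},\,2^{-j}f_{j,-1})$ for item $j\le m$;
- $(2^{-m}g,\,2^{-m}g)$ for item $m+1$;
- $(0,0)$ for the remaining $m-1$ items.

For a feasible $x$, put $\sigma_j=2x_j-1$ for $j\le m$. Every $\sigma$ occurs, because the last $m$ items can complete any choice among the first $m$. Since $K=N/2$, the terms $\pm t/2$ cancel, and

$$F_x=25m+2\kappa\Phi_\sigma\quad\text{on }[-2,2].$$

The convex function $F_x$ has a local minimum at $s_m$, which is therefore global. By Proposition 1 and (6.2),

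$$W(x)=C_0+2\kappa2^{-m}\theta^{2m+1}|n^Tz(\sigma)|,$$

where $C_0$ does not depend on $x$.

Finally, $|z_j(\sigma)-\sigma_j|\le4\theta/3$, so $|n^Tz(\sigma)-n^T\sigma|\le1/3$. Thus $|n^Tz(\sigma)|\le1/3$ if $\sigma$ is a partition, and $|n^Tz(\sigma)|\ge2/3$ otherwise. Set $\varepsilon=\kappa2^{-m}\theta^{2m+1}/3$, which has polynomial bit size. If a partition exists, every subset within $\varepsilon$ of the optimum yields one. □

In these instances each $\pi_i(d)$ is the value of a linear program of polynomial size, so $W(x)$ can be evaluated efficiently for any given $x$. The hardness lies in the choice of the subset.

## 7 Conclusions

Subset selection under the worst-case CVaR of regret can be solved to any precision in polynomial time when bounded ranges and any number of power moments are known. The same holds for any fixed number of totally unimodular constraints. For the mean and variance case raised in [18], an exact optimum takes polynomially many arithmetic operations, and exact solution in the bit model is at least as hard as comparing sums of square roots. With arbitrarily many piecewise linear moment functions, high-precision solution is NP-hard.

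The polynomial in Theorem 1 has high degree, and we make no claim about practical running times. We do not know whether Theorem 2 extends to arbitrarily many power moments.
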